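\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}

\title{Shallow Polynomial Networks Nearly Match Every Tame Dictionary:\\
$L^q$ Rates under Polynomial Coefficient Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shallow universal polynomial network (SUPN) is a linear combination of $N$ units $\tanh(p_n(x))$, where each $p_n$ is a trainable polynomial of degree at most $M$. SUPNs were proposed as a default approximator for targets of unknown structure. We prove a precise form of this claim. Call a dictionary \emph{tame} if it is a bounded family of functions definable in an o-minimal structure. Examples include splines and curved finite elements of fixed order, Gaussians, and networks of a fixed architecture with the usual activations. Suppose that some tame dictionary approximates a function on the cube at the $n$-term rate $n^{-s}$ in $L^q$, $1\le q<\infty$, with coefficients of total size $O(n^A)$. Then, for every $s'<s$, SUPNs approximate it at the rate $N^{-s'}$, using a fixed degree that depends on neither the function nor the dictionary. The result rests on a convergence theorem for bounded semialgebraic functions, with no restriction on their jumps or singularities. At a fixed degree, their $L^q$ error decays like $\exp(-cN^{1/3})$ in every dimension, with no Gibbs overshoot. At any sufficiently large fixed width, it decays like $M^{-cN}$. Here the fixed degree and the constants depend on the dimension and on the algebraic complexity of the target. All results concern best approximation and do not address training.
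\end{abstract}

\section{Introduction}

Input--output maps in scientific computing are often nonsmooth. Shocks produce jumps, constraints produce kinks, and colliding eigenvalues produce branch points. When the structure of the map is known, a surrogate can be built from functions suited to it, such as splines on a graded mesh or elements that follow a curved interface. A family of such functions is called a \emph{dictionary}. When the structure is unknown, one would like a single ansatz that does about as well as the dictionary an informed user would have chosen.

\citet{morrow} proposed shallow universal polynomial networks (SUPNs) for this role. A SUPN has one hidden layer of $\tanh$ units, each acting on a learnable polynomial. In their experiments, SUPNs were competitive with polynomial projection, deep neural networks (DNNs), and Kolmogorov--Arnold networks (KANs) on smooth, nonsmooth, and discontinuous targets. Their quantitative theory uses one unit in the nearly linear range of $\tanh$, so it recovers the accuracy of polynomials. As they note, it does not establish an advantage on nonsmooth targets. It also leaves open whether some other dictionary converges much faster on targets that were not tested.

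The closest earlier answers use more layers. \citet{bgkp} showed that DNNs inherit the $n$-term rates of affine systems such as wavelets and shearlets. Our transfer of rates, one dictionary element at a time, follows theirs. \citet{pv} obtained optimal DNN rates for piecewise smooth functions. \citet{mops} obtained DNNs of size $O(\log^{2D+1}(1/\epsilon))$ for analytic functions with corner and edge singularities in dimensions $D=2,3$. \citet{kinn} study ReLU approximation of classifiers definable in o-minimal structures, and \citet{mis} represent bounded semialgebraic functions by placing a network inside an ODE solver. Among shallow methods, Gaussians with free centers and scales attain wavelet rates \citep{hr}. The root-exponential rational approximation of \citet{newman} has been extended to singularities along straight edges, and numerically to algebraic curves, by \citet{bhh}.

We show that polynomial pre-activations allow one hidden layer to compete with all tame dictionaries at once. Write $N$ for the width and $M$ for the degree, and let $1\le q<\infty$.
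\begin{enumerate}
\item Every bounded semialgebraic function on $[-1,1]^D$ has $L^q$ error $O(\exp(-cN^{1/3}))$ at a fixed degree (Theorem~\ref{thm:fixedM}). The degree and constants depend on $D$ and on the complexity of the function, but the exponent $1/3$ does not. At any large enough fixed width, the error is $O(M^{-cN})$ (Theorem~\ref{thm:fixedN}).
\item Suppose that a function has the $n$-term rate $n^{-s}$ in a tame dictionary, with coefficients of total size $O(n^A)$. Then SUPNs attain every rate $s'<s$, at a degree determined by $D,q,A,s,s'$ alone (Theorem~\ref{thm:universal}). Under polynomial coefficient growth, the best SUPN exponent therefore equals the best exponent over all tame dictionaries, for every function (Corollary~\ref{cor:max}).
\item For $D\ge2$, no single degree gives this equality for all functions (Proposition~\ref{prop:degree}). In particular, it fails for ordinary shallow $\tanh$ networks.
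\end{enumerate}

The main obstacle is that a single layer cannot compose. A semialgebraic function is locally a root of a polynomial, and in general it has no formula in radicals. A deep network can find the root by iteration. Geometric methods describe its graph by polylogarithmically many charts \citep{yomdin15,bn}, but these must be inverted to give function values. We instead expand the function piecewise as a geometrically convergent \emph{sum} of radicals of rational functions of bounded degree. Each summand can then be built from hidden units directly.

Section~\ref{sec:background} sets up the approximation problem and states the results that we quote. Section~\ref{sec:supn} proves the approximation bounds, and Section~\ref{sec:examples} applies them to several classes of targets. Section~\ref{sec:conclusion} lists limitations and open questions. The appendices collect notation and prove the radical expansion.

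\section{Function approximation}\label{sec:background}

Let $\Omega=[-1,1]^D$ and $[n]=\{1,\dots,n\}$. Distances between points are measured in the maximum norm, and degree means total degree. Throughout, $1\le q<\infty$. The letters $C$ and $c$ denote large and small positive constants whose values may change between occurrences.

\subsection{Ansatzes}

The SUPNs of width $N$ and degree $M$ form the set
\[
\cS_{N,M}=\Big\{\sum_{n\in[N]}c_n\tanh(p_n):\ c_n\in\R,\ \deg p_n\le M\Big\}.
\]
This is the ansatz of \citet{morrow} with the total-degree index set. Its \emph{weights} are the $c_n$ and the Chebyshev coefficients of the $p_n$. There are $P=N\big(\binom{M+D}{D}+1\big)$ of them, so at fixed degree a rate in $N$ is also a rate in $P$. We write
\[
E_{N,M}(f)_q=\inf_{F\in\cS_{N,M}}\|f-F\|_{L^q(\Omega)}.
\]

A \emph{dictionary} is a set $\cD$ of measurable functions $\Omega\to[-1,1]$. SUPNs use the dictionary $\cT_M=\{\tanh p:\deg p\le M\}$.

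\begin{definition}[Rate in a dictionary]\label{def:rate}
A function $f\in L^q(\Omega)$ has \emph{rate $s$ and growth $A$ in $\cD$} if, for each $n$, there are $\phi_1,\dots,\phi_n\in\cD$ and $b_1,\dots,b_n\in\R$ with
\[
\Big\|f-\sum_{i\in[n]}b_i\phi_i\Big\|_{L^q}=O(n^{-s}),\qquad \sum_{i\in[n]}|b_i|=O(n^A).
\]
The \emph{exponent} $s_q(f;\cD)$ is the supremum of the $s\ge0$ for which this holds with some finite $A$.
\end{definition}

\subsection{Tame functions}

A \emph{sign set} of a list of real polynomials is the set on which each of them has a prescribed sign in $\{-1,0,1\}$. A set is \emph{semialgebraic of complexity at most $\beta$} if it is a union of sign sets of a list of $\beta$ polynomials of degree at most $\beta$. Let $\cA_\beta$ be the class of functions $\Omega\to[-1,1]$ whose graphs have complexity at most $\beta$. These functions need not be continuous, and the coefficients that define them are unrestricted.

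We use the Tarski--Seidenberg theorem freely. It says that a set defined from semialgebraic sets by a first-order formula is semialgebraic, with complexity bounded in terms of the formula and the given complexities. We also use the fact that a continuous semialgebraic function on a cube is H\"older continuous \citep{bcr}.

An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^n$, called \emph{definable} sets. It contains the semialgebraic sets and is closed under Boolean operations, products, and projections. Its subsets of $\R$ are the finite unions of points and intervals. The boundary of a definable subset of $\R^n$ has dimension less than $n$ \citep{vdd}.

\begin{definition}[Tame dictionary]
A dictionary is \emph{tame} if it equals $\{\phi(\cdot,\theta):\theta\in\Theta\}$, where $\Theta\subset\R^k$ and the graph of $\phi$ is definable in some o-minimal structure.
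\end{definition}

Any fixed formula built from arithmetic, comparisons, $\exp$, $\log$, analytic functions restricted to compact boxes, suprema, and infima is definable \citep{wilkie,vdm}. In particular, $\cT_M$ is tame. So is $\cA_\beta$: let $\theta$ record the coefficients of the polynomials and the choice of sign sets. Sinusoids of unbounded frequency do not form a tame dictionary, and neither do networks of unbounded size.

We need two standard theorems. The first is the o-minimal form of the Yomdin--Gromov parametrization.

\begin{theorem}[{\citet[Section 5]{pw}}]\label{thm:pw}
Let $(X_\theta)$ be a definable family of subsets of $[-1,1]^n$ of dimension at most $d$, and let $r\in\N$. There is a $J$ such that each $X_\theta$ is the union of the images of at most $J$ maps $(0,1)^d\to\R^n$ of class $C^r$ whose partial derivatives of order at most $r$ are bounded by $1$.
\end{theorem}

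\begin{theorem}[\citet{collins,cegs}]\label{thm:cad}
Given $K$ polynomials of degree at most $\beta$ on $\R^D$, one can partition $\R^D$ into at most $CK^{e_D}$ semialgebraic cells of complexity at most $C$, on each of which all the polynomials have constant sign. Here $C$ depends only on $D$ and $\beta$, and $e_D$ depends only on $D$.
\end{theorem}

\subsection{Accuracy for discontinuous targets}

A continuous network cannot approximate a jump uniformly, while a small $L^q$ error permits narrow spikes of the kind reported by \citet{morrow}. The following notion allows for jumps and excludes such spikes.

\begin{definition}[Tracing]
A function $F$ \emph{$\epsilon$-traces} $f$ if, for every $x\in\Omega$,
\[
\inf_{x'\in\Omega,\ |x'-x|\le\epsilon}f(x')-\epsilon\ \le\ F(x)\ \le\ \sup_{x'\in\Omega,\ |x'-x|\le\epsilon}f(x')+\epsilon .
\]
\end{definition}

If $f$ has modulus of continuity $\omega$, this gives $\|f-F\|_{L^\infty}\le\epsilon+\omega(\epsilon)$.

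\begin{lemma}\label{lem:trace}
Let $\cD$ be tame and $0<\epsilon\le1$. If a measurable $F$ $\epsilon$-traces $\phi\in\cD$, then $\|\phi-F\|_{L^q}\le C_{\cD}\,\epsilon^{1/q}$.
\end{lemma}

\begin{proof}
The boundaries of the sets $\{\phi>t\}$ form a definable family of sets of dimension at most $D-1$. By Theorem~\ref{thm:pw} with $r=1$, their $\epsilon$-neighborhoods have volume at most $C_\cD\epsilon$. Let $o(x)$ be the oscillation of $\phi$ over the points of $\Omega$ within $\epsilon$ of $x$. If $t$ lies strictly between the corresponding infimum and supremum, then $x$ is within $\epsilon$ of the boundary of $\{\phi>t\}$. Integrating over $t\in[-1,1]$ gives $\int_\Omega o\le 2C_\cD\epsilon$. The claim follows from $|\phi-F|\le o+\epsilon\le3$.
\end{proof}

\section{Approximation bounds for SUPNs}\label{sec:supn}

We first reduce a semialgebraic function to a short sum of terms $UV^{-\gamma}$, where $U$ and $V$ are polynomials. We then realize these terms by increasing either the width or the degree. Finally, we pass from semialgebraic functions to tame dictionaries.

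\subsection{Reduction to powers of polynomials}

\begin{theorem}[Radical expansion]\label{thm:radical}
Let $f:\R^n\to[-1,1]$ be semialgebraic. There are positive integers $C_0,m$ and a finite semialgebraic partition of $\R^n$ with the following property. For each piece $S$ there are polynomials $B,g_1,\dots,g_J$, positive on $S$, and for every $L\ge2$ there are polynomials $A_{j,l}$ and $B_l$, such that on $S$
\begin{gather}
\Big|f-\sum_{j\in[J]}\sum_{l\in[L]}g_j^{1/m}\,\frac{A_{j,l}}{B_l}\Big|\le C_0(2/3)^L,\label{eq:rad1}\\
B/C_0\le B_l\le C_0B,\qquad g_j^{1/m}|A_{j,l}|\le C_0B.\label{eq:rad2}
\end{gather}
All these polynomials are real and have degree at most $C_0$. The polynomials $B$ and $B_l$ are nonnegative on $\R^n$.
\end{theorem}

The proof is in Appendix~\ref{app:radical}. The degrees do not grow with $L$, which will keep the degree of the network fixed. The bounds hold on entire pieces, however close a point is to a singularity. We can therefore treat the coefficients of the target as extra variables and obtain constants that are uniform over $\cA_\beta$.

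The next result joins the pieces together. In the rest of this subsection and in the next, constants depend only on $D$ and $\beta$ unless stated otherwise.

\begin{proposition}\label{prop:terms}
There is a $C$ with the following property. Let $f\in\cA_\beta$, $0<\epsilon<1/2$, and $\ell=\lceil\log_2(1/\epsilon)\rceil$. Call $UV^{-\gamma}$ a \emph{term of order $k$} if $U$ and $V$ are polynomials and, on $\Omega$,
\[
\deg V\le C,\quad \epsilon^C\le V\le1,\quad \deg U\le Ck,\quad |U|\le\epsilon^{-Ck},\quad 1/C\le\gamma\le Ck .
\]
Then $f$ is $\epsilon$-traced by
\begin{enumerate}
\item[(a)] a sum of at most $C\ell$ terms of order $1$, and also by
\item[(b)] a sum of at most $C$ terms of order $\ell$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: normalization.} Extend each member of $\cA_\beta$ to $\R^D$ by clipping each coordinate of its argument to $[-1,1]$. The extensions are slices $\mathbf f(\cdot,\theta)$ of one semialgebraic function $\mathbf f$, which we set to zero when $\theta$ does not describe a member of $\cA_\beta$. Apply Theorem~\ref{thm:radical} to $\mathbf f$, and refine the partition into the sign sets of a list of polynomials $h_i$.

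Now fix the $\theta$ that describes $f$, and discard the $h_i$ that vanish identically in $x$. Off the zeros of the remaining $h_i$, the space $\R^D$ is partitioned into nonempty open sets
\[
S=\{x:\sigma_ih_i(x)>0\text{ for all }i\},\qquad \sigma_i=\pm1,
\]
on each of which \eqref{eq:rad1} and \eqref{eq:rad2} hold. Let $\|\cdot\|$ be the supremum norm on $3\Omega=[-3,3]^D$. Multiply by positive constants so that $\|h_i\|=\|g_j\|=\|B\|=1$, and rescale $A_{j,l}$ and $B_l$ so that \eqref{eq:rad1} and \eqref{eq:rad2} persist.

Let $Q$ be the product of all the $h_i$ and of the polynomials $B,g_j$ of all the sets $S$. Its degree is at most a constant $d\ge1$. On $3\Omega$, each factor has modulus at least $|Q|$. Also $\|Q\|\ge c$, by compactness of the set of polynomials of bounded degree and unit norm.

For a parameter $0<\eta<1/2$, put
\[
G=\{x\in2\Omega:|Q(x)|\ge\eta\},
\]
and keep only the sets $S$ that meet $G$. They cover $G$. The gradients of $h_i$ and $g_j$ are bounded on $3\Omega$, so each remaining $S$ contains a cube of side $c\eta$ in $3\Omega$ on which all $g_j\ge\eta/2$. On that cube, \eqref{eq:rad2} gives $B_l\le C$ and $|A_{j,l}|\le C/\eta$. Since the degrees are bounded, extrapolation from the cube gives
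\begin{equation}\label{eq:size}
\|A_{j,l}\|,\ \|B_l\|\le\eta^{-C}.
\end{equation}

\emph{Step 2: one piece.} Put $k=1$ in case (a) and $k=\lceil\log_2(1/\eta)\rceil$ in case (b). Choose $L\le C\log(1/\eta)$ so that the error in \eqref{eq:rad1} is at most $\eta/2$. For $0<\tau\le\eta$, replace $1/B_l$ by
\[
\text{(a)}\quad R_l=\frac1{B_l+\tau},\qquad\qquad
\text{(b)}\quad R_l=\sum_{i=0}^{n-1}\frac{(\tilde B-B_l)^i}{\tilde B^{\,i+1}},
\]
where $\tilde B=C_0(B+\eta)$ and $n=\lceil2C_0^2\log(1/\tau)\rceil$. On $S\cap G$ we have $B_l\ge\eta/C_0$ and $1/(2C_0^2)\le B_l/\tilde B\le1$. In both cases, therefore, $|R_l-1/B_l|\le C\tau\eta^{-2}$ on $S\cap G$. Define
\[
\Phi_S=\sum_{j,l}(g_j^2+\tau)^{1/(2m)}A_{j,l}R_l .
\]
On $S\cap G$, the first factor is within $\tau\eta^{-2}$ of $g_j^{1/m}$. Hence $|\Phi_S-f|\le\eta/2+\tau\eta^{-C}$ there, with $C$ independent of $\tau$. Take $\tau$ to be a sufficiently high fixed power of $\eta$. Using \eqref{eq:size}, we find a positive integer $a\le Ck$ such that
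\begin{equation}\label{eq:piece}
|\Phi_S-f|\le\eta\ \text{ on }S\cap G,\qquad \|\Phi_S\|\le\eta^{1-a}.
\end{equation}

\emph{Step 3: all pieces.} Let
\[
\chi_S=\prod_i\bigg(\frac12+\frac{\sigma_ih_i}{2\sqrt{h_i^2+\eta^4}}\bigg)^{a},\qquad \Phi=\sum_S\chi_S\Phi_S .
\]
Each expression in parentheses lies in $[0,1]$, and on $G$ it is within $\eta^2$ of the indicator of $\{\sigma_ih_i>0\}$. Thus $\chi_S\le\eta^{2a}$ on $G\setminus S$, and $1-\chi_S\le Ca\eta^2\le C\eta$ on $G\cap S$. By \eqref{eq:piece},
\begin{equation}\label{eq:all}
|\Phi-f|\le C\eta\ \text{ on }G,\qquad \|\Phi\|\le C\eta^{1-a}.
\end{equation}

\emph{Step 4: the exceptional set.} We average translates of $\Phi$, giving negligible weight to those that are evaluated outside $G$. Let $y_1,\dots,y_I$ be the points of the grid $\{0,\epsilon/d,\dots,\epsilon\}^D$, so $I=(d+1)^D$. For $x\in\Omega$, Lagrange interpolation on the translated grid and the bound $\|Q\|\ge c$ give
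\[
W(x):=\sum_{\nu\in[I]}Q(x+y_\nu)^2\ge c\,\epsilon^{2dD}.
\]
The numbers $u_\nu=Q(x+y_\nu)^2/W(x)$ form a probability distribution on $[I]$. Among $Ia$ independent draws from it, some index occurs at least $a$ times. Let $\pi_\nu(x)$ be the probability that $\nu$ is the smallest such index. Then $\pi_\nu$ is a homogeneous polynomial of degree $Ia$ in $u_1,\dots,u_I$, and
\[
\sum_\nu\pi_\nu=1,\qquad 0\le\pi_\nu\le\binom{Ia}{a}u_\nu^a\le(2^Iu_\nu)^a .
\]
If $x+y_\nu\notin G$, then $u_\nu\le C\eta^2\epsilon^{-2dD}$. Take $\eta$ to be a sufficiently high fixed power of $\epsilon$. Then $\pi_\nu\le\eta^a$ for every such $\nu$, and \eqref{eq:all} shows that
\[
F_0(x)=\sum_\nu\pi_\nu(x)\,\Phi(x+y_\nu)
\]
is within $C\eta\le\epsilon$ of $\sum_\nu\pi_\nu(x)f(x+y_\nu)$. The latter is a convex combination of values of $f$ at points of $\Omega$ within $\epsilon$ of $x$. So $F_0$ $\epsilon$-traces $f$.

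\emph{Step 5: counting terms.} Each $\pi_\nu$ is a polynomial times $W^{-Ia}$. By the binomial theorem, each factor of $\chi_S$ has the form $(U_0+U_1V^{1/2})V^{-a/2}$, where $V=h_i^2+\eta^4$ and $U_0,U_1$ are polynomials. In case (a), $\Phi_S$ has $JL$ summands. In case (b), the sum over $l$ has the common denominator $\tilde B^n$, which leaves $J$ summands. Hence $F_0$ is a sum of at most $C\ell$ products in case (a), and at most $C$ products in case (b), of the form
\[
U\prod_iV_i^{\gamma_i}.
\]
Each product has boundedly many factors. The $V_i$ are polynomials of bounded degree with $\eta^C\le V_i\le\eta^{-C}$ on $\Omega$. Moreover $2m\gamma_i\in\mathbb Z$, $|\gamma_i|\le Ck$, $\deg U\le Ck$, and $|U|\le\eta^{-Ck}$.

Write $\gamma_i=-n_i-r_i/(2m)$ with $n_i\in\mathbb Z$ and $r_i\in[2m]$. Put $V=\prod_iV_i^{r_i}$ and $n_*=\max(0,\max_in_i)$. Then
\[
\prod_iV_i^{\gamma_i}=V^{-n_*-1/(2m)}\prod_iV_i^{\,n_*r_i-n_i},
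\]
and the last product is a polynomial. Rescaling $V$ so that $V\le1$ gives terms of the required order.
\end{proof}

\subsection{Semialgebraic targets}

Two units can multiply an exponential by a polynomial. This is a variant of the usual finite-difference argument for shallow networks \citep{pinkus}.

\begin{lemma}\label{lem:two}
Let $U$ and $p$ be polynomials with $|U|\le H$ and $p\ge0$ on $\Omega$, where $H\ge1$. Let $0<\delta\le1/2$ and $u=p+2\log(1/\delta)$. Then, on $\Omega$ and with an absolute implied constant,
\[
\frac{H}{2\delta^3}\Big[\tanh\Big(\frac{u+\delta U/H}{2}\Big)-\tanh\Big(\frac u2\Big)\Big]=Ue^{-p}+O(H\delta).
\]
\end{lemma}

\begin{proof}
For real $t$ we have $0\le\tanh(t/2)-1+2e^{-t}\le2e^{-2t}$. The bracket therefore equals
\[
2\delta^2e^{-p}\big(1-e^{-\delta U/H}\big)+O(\delta^4)=2\delta^3e^{-p}U/H+O(\delta^4).\qedhere
\]
\end{proof}

The next two theorems are quantitative counterparts of the two universality theorems of \citet{morrow}.

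\begin{theorem}[Fixed degree]\label{thm:fixedM}
There are $M$ and $C$, depending only on $D$ and $\beta$, with the following property. For $0<\epsilon<1/2$, every $f\in\cA_\beta$ is $\epsilon$-traced by a SUPN of degree $M$ and width
\[
N\le C\log^3(1/\epsilon)
\]
whose weights are bounded by $\epsilon^{-C}$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:terms}(a) with $\epsilon/2$, and consider one term $UV^{-\gamma}$. Following \citet{bm}, we discretize
\[
\Gamma(\gamma)v^{-\gamma}=\int_\R\exp(\gamma s-e^sv)\,ds,\qquad \epsilon^C\le v\le1 .
\]
The integrand is analytic in the strip $|\operatorname{Im}s|\le1$ and tends to zero uniformly at both ends. Its $L^1$ norm on each horizontal line in the strip is at most $\Gamma(\gamma)(2/v)^\gamma$. The trapezoidal rule with step $\kappa$ therefore has error at most
\[
\frac{2\Gamma(\gamma)(2/v)^\gamma}{e^{2\pi/\kappa}-1}
\]
\citep[Theorem 5.1]{tw}. Take $\kappa=1/(K\ell)$, where $K$ is a large constant, and discard the nodes with $|s|>K\ell$. On the left, the integrand is at most $e^{\gamma s}$. On the right, it is at most $\exp(\gamma s-e^{s/2})$. By choosing $K$, we can make the total error smaller than any prescribed fixed power of $\epsilon$.

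This replaces $UV^{-\gamma}$ by $O(\ell^2)$ functions $wUe^{-tV}$ with $0<w,t\le\epsilon^{-C}$. Replace each of them by two units, using Lemma~\ref{lem:two} with $\delta$ a high fixed power of $\epsilon$. Summing over the $O(\ell)$ terms gives $O(\ell^3)$ units of bounded degree, with an additional uniform error of at most $\epsilon/2$. The outer weights are at most $\epsilon^{-C}$. The pre-activations are bounded by $\epsilon^{-C}$ on $\Omega$, which gives a bound of the same form for their Chebyshev coefficients.
\end{proof}

\begin{theorem}[Fixed width]\label{thm:fixedN}
There are $c>0$ and $N_0$, depending only on $D$ and $\beta$, with the following property. For $N\ge N_0$ and $M\ge N^5$, every $f\in\cA_\beta$ is $M^{-cN}$-traced by a member of $\cS_{N,M}$.
\end{theorem}

\begin{proof}
Let $0<\epsilon<1/2$ and $R\ge2$, and apply Proposition~\ref{prop:terms}(b) with $\epsilon/2$. In each term $|U|\le e^{C\ell^2}$. It therefore suffices to approximate
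\[
v^{-\gamma}=\frac1{\Gamma(\gamma)}\int_0^\infty t^{\gamma-1}e^{-tv}\,dt,\qquad \epsilon^C\le v\le1,
\]
within $e^{-C'\ell^2}$ for a large constant $C'$. The range $t>T$ contributes at most $e^{-Tv/2}(2/v)^\gamma$. Since $\gamma\le C\ell$, this is small enough when $T$ is a high fixed power of $1/\epsilon$.

Cover $[0,T]$ by $[0,1]$ and by at most $1+C\ell/\log R$ intervals $[R^{j-1},R^j]$. On an interval with right endpoint $\Lambda$, truncate the series
\[
e^{-tv}=\sum_{i\ge0}e^{-\Lambda v}\frac{(\Lambda v)^i}{i!}\Big(1-\frac t\Lambda\Big)^i
\]
to $i<K$. On $[R^{j-1},R^j]$, the error is at most $(1-1/R)^K\le e^{-K/R}$, because the Poisson weights sum to one. On $[0,1]$, it is at most $1/K!\le2e^{-K/R}$. After integration over $[0,T]$, the error is at most $2e^{-K/R}T^\gamma/\Gamma(\gamma+1)$. This is small enough for $K=\lceil CR\ell^2\rceil$.

Each interval now contributes one function of the form $U\psi(V)e^{-\Lambda V}$, where $\psi$ is a polynomial of degree less than $K$. By Lemma~\ref{lem:two}, two units approximate this function arbitrarily well. So $f$ is $\epsilon$-traced by a SUPN with
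\[
\text{width}\le C(1+\ell/\log R),\qquad \text{degree}\le CR\ell^2 .
\]
Take $R=\sqrt M$ and $\epsilon=M^{-cN}$. If $c$ is small and $N_0$ is then chosen large, the width is at most $N$ and the degree is at most $CM^{9/10}\log^2M\le M$.
\end{proof}

\begin{corollary}[Convergence rates]\label{cor:rates}
There are $M_0,N_0,C,c$, depending only on $D,\beta,q$, such that every $f\in\cA_\beta$ satisfies
\[
E_{N,M}(f)_q\le
\begin{cases}
C\exp(-cN^{1/3}), & M\ge M_0,\\
CM^{-cN}, & N\ge N_0,\ M\ge N^5 .
\end{cases}
\]
If $f$ is continuous, the same bounds hold in $L^\infty$, with $C$ and $c$ depending on $f$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:fixedM} and~\ref{thm:fixedN} with Lemma~\ref{lem:trace}, or with the H\"older continuity of $f$.
\end{proof}

\begin{remark}
The best $L^1(-1,1)$ error for $\sign(x)$ by polynomials of degree $k$ has order $1/k$, a classical fact that we use again below. Polynomials therefore admit no bound of either kind on these classes.
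\end{remark}

\subsection{Tame dictionaries}

In Theorem~\ref{thm:fixedM}, the degree depends on the complexity of the target. If we accept a small power of $1/\epsilon$ in place of the logarithms, one degree serves all tame functions. The idea of applying Taylor's theorem to the charts of a parametrization is due to Yomdin; see \citet{yomdin15}.

\begin{theorem}[Tame functions]\label{thm:tame}
For every $\delta>0$ there are $M$ and $C$, depending only on $D,q,\delta$, with the following property. For each tame dictionary $\cD$ there is a constant $C_\cD$ such that, for all $\phi\in\cD$ and $0<\epsilon<1/2$, some $F\in\cS_{N,M}$ satisfies
\[
\|\phi-F\|_{L^q}\le\epsilon,\qquad N\le C_\cD\,\epsilon^{-\delta},
\]
and has weights bounded by $C_\cD\,\epsilon^{-C}$.
\end{theorem}

\begin{proof}
Fix an integer $r>qDe_D/\delta$, and let $0<\eta<1/2$. Apply Theorem~\ref{thm:pw} to the graphs of the members of $\cD$, which have dimension $D$. Divide the domain of each map into cubes of side comparable to $\eta^{1/r}$, and replace the map on each cube by its Taylor polynomial of degree $r-1$. The images of the closed cubes are compact sets $Y_1,\dots,Y_K$, with $K\le C_\cD\eta^{-D/r}$. With a suitable constant in the side length, each point of the graph of $\phi$ is within $\eta$ of a point of $\bigcup_iY_i$, and conversely. The complexity of each $Y_i$ is bounded in terms of $D$ and $r$ alone. The dictionary affects only the number of these sets.

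Let $\Omega_i$ be the set of $x\in\Omega$ for which some $(x',y)\in Y_i$ has $|x'-x|\le\eta$. On $\Omega_i$, let $\phi_i(x)$ be the largest such $y$, clipped to $[-1,1]$. The sets $\Omega_i$ cover $\Omega$. Each $\phi_i(x)$ is within $\eta$ of a value of $\phi$ taken within distance $2\eta$ of $x$. Both $\Omega_i$ and $\phi_i$ have complexity bounded in terms of $D$ and $r$.

Apply Theorem~\ref{thm:cad} to the polynomials that describe the $\Omega_i$. This partitions $\Omega$ into $K'\le CK^{e_D}$ cells of bounded complexity, each contained in some $\Omega_i$. For each cell, choose such an $i$, restrict $\phi_i$ to the cell, and extend it by zero. We obtain functions $\psi_1,\dots,\psi_{K'}\in\cA_\beta$, with $\beta=\beta(D,r)$, whose sum $2\eta$-traces $\phi$. By Lemma~\ref{lem:trace}, the sum is within $\epsilon/2$ of $\phi$ in $L^q$ when $\eta=\epsilon^q/C_\cD$.

Finally, approximate each $\psi_j$ within $\epsilon/(2K')$ in $L^q$, using Theorem~\ref{thm:fixedM} and Lemma~\ref{lem:trace}. The degree depends only on $D$ and $\beta$, and the weights are at most $(2K'/\epsilon)^C$. The total width is at most
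\[
CK'\log^3(2K'/\epsilon)\le C_\cD\,\epsilon^{-qDe_D/r}\log^3(1/\epsilon)\le C_\cD\,\epsilon^{-\delta}.\qedhere
\]
\end{proof}

We now reach the main result. Its target is an arbitrary function in $L^q$; only the competing dictionary must be tame.

\begin{theorem}[Universal dictionary]\label{thm:universal}
Let $1\le q<\infty$, $A\ge0$, and $0<s'<s$.
\begin{enumerate}
\item[(a)] There is a degree $M=M(D,q,A,s,s')$ such that every $f\in L^q(\Omega)$ with rate $s$ and growth $A$ in some tame dictionary satisfies
\[
E_{N,M}(f)_q=O(N^{-s'}).
\]
\item[(b)] If that dictionary is contained in $\cA_\beta$, then the degree $M=M(D,\beta)$ of Theorem~\ref{thm:fixedM} gives
\[
E_{N,M}(f)_q=O\big(N^{-s}\log^{3s}N\big).
\]
\end{enumerate}
In both cases the bound is attained with weights that grow at most polynomially in $N$. The implied constants depend on $f$ and on the dictionary.
\end{theorem}

\begin{proof}
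Take the $n$-term approximation from Definition~\ref{def:rate}, and replace each $\phi_i$ by a SUPN with $L^q$ error at most $n^{-s-A}$. The total error remains $O(n^{-s})$, and a linear combination of SUPNs is a SUPN whose width is the sum of the widths.

For (a), use Theorem~\ref{thm:tame} with $\delta$ defined by $1+\delta(s+A)=s/s'$. The total width is $O(n^{s/s'})$. For (b), use Theorem~\ref{thm:fixedM} and Lemma~\ref{lem:trace}. The total width is $O(n\log^3n)$. In both cases the weights are polynomial in $n$. Given $N$, choose the largest $n$ for which the bound on the width is at most $N$.
\end{proof}

\begin{corollary}[Characterization of SUPN exponents]\label{cor:max}
For every $1\le q<\infty$ and $f\in L^q(\Omega)$,
\[
\lim_{M\to\infty}s_q(f;\cT_M)=\sup_{\cD\ \mathrm{tame}}s_q(f;\cD).
\]
\end{corollary}

\begin{proof}
The limit exists because $\cT_M\subset\cT_{M+1}$. Theorem~\ref{thm:universal}(a) gives the inequality $\ge$. The reverse inequality holds because every $\cT_M$ is tame.
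\end{proof}

\subsection{Necessity of higher degrees}

The limit in Corollary~\ref{cor:max} cannot be replaced by one value of $M$.

\begin{proposition}\label{prop:degree}
Let $D\ge2$, $M\ge1$, and $f(x)=\sign(x_2-x_1^{M+1})$. There is a $c=c(M)>0$ such that every $F=\sum_nc_n\tanh p_n\in\cS_{N,M}$ satisfies
\[
\|f-F\|_{L^1}\ge\frac{c\,N^{-M(M+1)}}{\log\big(2+\sum_n|c_n|\big)} .
\]
Consequently $s_q(f;\cT_M)\le M(M+1)$, whereas $s_q(f;\cT_{M+1})=\infty$.
\end{proposition}

\begin{proof}
By Fubini's theorem we may take $D=2$. Put $\Gamma(t)=(t,t^{M+1})$ for $|t|\le1/2$, and let $d=M(M+1)$. Let $\|p\|$ denote the maximum modulus of $p$ on the complex polydisc of radius $2$. The exponents $i+(M+1)j$ with $i+j\le M$ are distinct, so $p\mapsto p\circ\Gamma$ is injective on polynomials of degree at most $M$. Hence $\max_t|p(\Gamma(t))|\ge c\|p\|$.

By the Remez inequality, the set of $t$ with $|p(\Gamma(t))|<\kappa\|p\|$ has measure at most $C\kappa^{1/d}$. Take $\kappa=cN^{-d}$. On a set of $t$ of measure at least $1/2$, we then have $|p_n(\Gamma(t))|\ge\kappa\|p_n\|$ for every $n$.

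Fix such a $t$, and put $\rho=c\kappa$. For complex $|z|\le2$, the value $p_n(t,t^{M+1}+\rho z)$ differs from the real number $p_n(\Gamma(t))$ by at most half of its modulus. It thus lies in the double sector $|\operatorname{Im}w|\le|\operatorname{Re}w|$, where $\tanh$ is analytic and bounded. With $H=2+\sum_n|c_n|$, the function $z\mapsto F(t,t^{M+1}+\rho z)$ is analytic and bounded by $CH$ on $|z|\le2$.

On $[-1,1]$, this function is within $CH2^{-k}$ of its Taylor polynomial of degree $k$. Its $L^1(-1,1)$ distance from $\sign z$ is therefore at least $c/k-CH2^{-k}$. For $k=\lceil C\log H\rceil$, this is at least $c/\log H$. Multiplying by $\rho$ and integrating over $t$ proves the bound. Finally, $f$ is the $L^q$ limit of the single unit $\tanh(\lambda(x_2-x_1^{M+1}))$ as $\lambda\to\infty$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Piecewise analytic benchmarks}

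\begin{corollary}\label{cor:analytic}
Let $a:\Omega\to(-1,1)^r$ be real analytic near $\Omega$, with no component identically zero on $\Omega$. Let $\Psi$ be continuous and semialgebraic on $[-1,1]^{2r}$, and put $f=\Psi(a,\sign a)$. For every $s>0$ there is a fixed width $N$ such that $E_{N,M}(f)_q=O(M^{-s})$ as $M\to\infty$.
\end{corollary}

\begin{proof}
We may assume $|\Psi|\le1$. Put $K=\lfloor\sqrt M\rfloor$. For $N\ge N_0$ and large $M$, Theorem~\ref{thm:fixedN} in dimension $r$ gives a SUPN $F$ of width $N$ and degree $K$ that $\epsilon$-traces $u\mapsto\Psi(u,\sign u)$, where $\epsilon=K^{-cN}$. Polynomials converge geometrically to analytic functions. For large $M$ there is therefore a polynomial map $\tilde a:\Omega\to[-1,1]^r$ of degree $K$ with $|a-\tilde a|\le\epsilon$. Then $F\circ\tilde a\in\cS_{N,M}$.

By the standard sublevel estimate for nonzero analytic functions, the set where $\min_i|a_i|\le2\epsilon$ has measure $O(\epsilon^\vartheta)$ for some $\vartheta>0$. On this set the error is at most $3$. Elsewhere it is $O(\epsilon^\vartheta)$, after decreasing $\vartheta$, because $\Psi$ is H\"older continuous. Since $\vartheta$ does not depend on $N$, it suffices to take $N$ large.
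\end{proof}

The closed-form benchmarks of \citet{morrow} all have this form, provided the exponent in $|x-0.2|^p$ is rational. For the radial and absolute-value Rastrigin targets, write an entire function of $t$ as $u(t^2)+t\,v(t^2)$ with $u$ and $v$ entire. On each of these benchmarks, including the discontinuous ones, any prescribed order of convergence in the degree is attained at some fixed width.

\subsection{Jumps across curved interfaces}

Let $D\ge2$ and $f=f_1+f_2\mathbf 1_{\{x_D>g(x_1,\dots,x_{D-1})\}}$, where $f_1,f_2\in C^s$ and $g\in C^\alpha$ with $\alpha\ge1$. Divide $\Omega$ into about $n$ cubes, and replace $f_1$ and $f_2$ by Taylor polynomials on each. The interface meets $O(n^{1-1/D})$ cubes. Divide each of these into $O(n^{1/D})$ columns of width about $n^{-1/(D-1)}$, and replace $g$ by a Taylor polynomial on each column. The result is a sum of $O(n)$ uniformly bounded functions of bounded complexity. Theorem~\ref{thm:universal}(b) gives, at a fixed degree,
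\[
E_{N,M}(f)_q=O\Big((N/\log^3N)^{-\min\{s/D,\ \alpha/(q(D-1))\}}\Big).
\]
The interface exponent $\alpha/(q(D-1))$ is the one that \citet{pv} obtain with deep ReLU networks.

\subsection{Deep networks of fixed architecture}

Fix a DNN or spline KAN architecture built from ReLU, $\tanh$, or SiLU activations. The functions that it realizes and that are bounded by $1$ on $\Omega$ form a tame dictionary. By Theorem~\ref{thm:tame}, each of them is within $\epsilon$ in $L^q$ of a SUPN of width $O(\epsilon^{-\delta})$. The degree does not depend on the architecture. The implied constant depends on the architecture, but not on its weights. For ReLU networks, Theorem~\ref{thm:fixedM} gives width $O(\log^3(1/\epsilon))$, at a degree that depends on the architecture. In this sense, a polynomial can stand in for the inner layers of a deep network.

\section{Conclusion and future work}\label{sec:conclusion}

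In $L^q$ with $q<\infty$, and under polynomial coefficient growth, no tame dictionary has a better approximation exponent than SUPNs on any function. On bounded semialgebraic targets, SUPNs converge at a stretched-exponential rate in the width, and at an algebraic order in the degree that grows at least linearly with the width.

The results have limitations. We have not estimated the fixed degrees or the constants. They may grow very quickly with $D$ and $\beta$, so the bounds do not remove the curse of dimensionality. Theorem~\ref{thm:fixedN} and Corollary~\ref{cor:analytic} place no bound on the weights. We do not show that training finds the networks constructed here.

Three questions remain open. We do not know whether the exponent $1/3$ is optimal, whether the degree in Theorem~\ref{thm:fixedM} can be polynomial in $\beta$, or whether the growth condition can be removed from Theorem~\ref{thm:universal}.

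\appendix

\section{Symbols and notation}

\begin{center}
\begin{tabular}{ll||ll}
\hline
$D$ & Input dimension & $\cS_{N,M}$ & SUPNs of width $N$ and degree $M$\\
$\Omega$ & The cube $[-1,1]^D$ & $E_{N,M}(f)_q$ & Best SUPN error in $L^q$\\
$\beta$ & Semialgebraic complexity & $\cA_\beta$ & Functions $\Omega\to[-1,1]$ of complexity $\le\beta$\\
$\cD$ & A dictionary & $s_q(f;\cD)$ & Exponent of $f$ in $\cD$\\
$\ell$ & $\lceil\log_2(1/\epsilon)\rceil$ & $\cT_M$ & Units $\tanh p$ with $\deg p\le M$\\
\hline
\end{tabular}
\end{center}

\section{Proof of the radical expansion}\label{app:radical}

We prove Theorem~\ref{thm:radical}. A root that is well separated from the other roots of a polynomial can be computed by applying the trapezoidal rule to a contour integral \citep{dl}. Near a singularity of $f$, however, roots collide. We restore their separation by a polynomial change of the root variable whose coefficients involve only unnested radicals. The principle that adjoining radicals removes branching is familiar from Abhyankar's lemma. We give a direct argument with the uniform bounds that we need.

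To \emph{refine} a semialgebraic set $S\subset\R^n$ means to split it into finitely many semialgebraic subsets and to continue on each. We start from $\R^n$ and refine finitely often, in a way that does not depend on $L$. Constants may depend on $f$, but not on $L$ or on the point $y\in S$. Two positive functions are \emph{comparable} if their ratio lies between positive constants.

A function on $S$ is \emph{regular} if it is a quotient of real polynomials whose denominator has no zero on $S$. It is \emph{radical} if it is a polynomial, with regular coefficients, in finitely many functions $\lambda_i=h_i^{1/m}$, where the $h_i$ are polynomials that are positive on $S$. We may always replace $m$ by a multiple. The radical functions therefore form a ring, and they are semialgebraic.

\begin{lemma}\label{lem:facts}
Each of the following holds after refinement.
\begin{enumerate}
\item[(i)] A semialgebraic function is a root of a monic polynomial with regular coefficients whose complex roots are simple at every point of $S$.
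\item[(ii)] The reciprocal of a radical function without zeros is radical.
\item[(iii)] A positive semialgebraic function is comparable to a positive radical function.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $y$, and regard the polynomials that describe the graph as polynomials in the last variable. One of them is nonzero and vanishes at the value of the function, since otherwise the graph would contain a vertical segment. Refine according to this polynomial and its degree. Compute its greatest common divisor with its derivative by Euclid's algorithm, refining according to the degrees of the remainders. Divide by this divisor, and make the quotient monic.

(ii) Each $\lambda_i$ is integral over the ring of regular functions. Hence a radical function $V$ satisfies a monic equation $\sum_ia_iV^i=0$ with regular coefficients. Refine so that each $a_i$ vanishes either everywhere or nowhere, and let $j$ be the least index with $a_j\ne0$. If $V$ has no zeros, then $1/V=-a_j^{-1}\sum_{i>j}a_iV^{i-j-1}$.

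(iii) By (i), the function $\rho$ satisfies a monic equation $\sum_{i\le d}a_i\rho^i=0$ with regular coefficients. Let $a_i\rho^i$ be a term of largest modulus. Some other term $a_j\rho^j$ has at least $1/d$ of this modulus. Refine according to $(i,j)$. Then $\rho$ is comparable to $|a_j/a_i|^{1/(i-j)}$. This function has the form $|U/V|^{1/k}$, where $k\in\N$ and $U,V$ are polynomials without zeros on $S$. It equals $(U^2V^{4k-2})^{1/(2k)}/V^2$, so it is radical.
\end{proof}

Apply part (i) to $f$. At each $y\in S$, list the $d$ distinct roots as a vector $t\in\mathbb C^d$ with first component $t(1)=f(y)$. The order of the other components plays no role. Multiply vectors componentwise, and put
\[
\|w\|=\max_i|w(i)|,\qquad \Tr w=\sum_iw(i).
\]
The real polynomials in $t$ form a real algebra $\mathcal E_y\subset\mathbb C^d$ with basis $1,t,\dots,t^{d-1}$, on which $\Tr$ is real. This algebra contains $e=(1,0,\dots,0)$, because the Lagrange polynomial of the real root $t(1)$ has real coefficients.

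A \emph{radical vector} is a polynomial in $t$ whose coefficients are radical functions of $y$. Its trace is a radical function, by Newton's identities, and its norm is a semialgebraic function.

\begin{lemma}[A uniformly conditioned basis]\label{lem:basis}
After refinement, there are radical vectors $u_1,\dots,u_d$ such that
\begin{equation}\label{eq:basis}
c|s|_2\le\Big\|\sum_js_ju_j\Big\|\le C|s|_2
\end{equation}
for all $y\in S$ and all real coefficient vectors $s$.
\end{lemma}

\begin{proof}
The Hermitian inner product on $\mathbb C^d$ need not take radical values on radical vectors, so we orthogonalize by means of traces. Start with $u_1=1$. Suppose that $k<d$ and that $u_1,\dots,u_k$ satisfy \eqref{eq:basis} and have the same real span as $1,\dots,t^{k-1}$. Define
\[
\mathbf Us=\sum_{j\le k}s_ju_j,\qquad
\mathbf Tw=\big(\Tr(w\,u_1^{\alpha_1}\cdots u_k^{\alpha_k})\big)_{\alpha_1+\dots+\alpha_k<d}\quad(w\in\mathcal E_y).
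\]
Since the $u_j$ are bounded, $|\mathbf Tw|_2\le C\|w\|$.

We claim that $|\mathbf{TU}s|_2\ge c|s|_2$. By Newton's identities, the power sums $\Tr w,\dots,\Tr w^d$ have no common zero in $\mathbb C^d$ other than $w=0$. So $\max_{j\le d}|\Tr w^j|$ has a positive lower bound on any compact set that omits $0$. By \eqref{eq:basis}, the vectors $w=\mathbf Us$ with $|s|_2=1$ lie in such a set, independent of $y$. Expanding $w^{j-1}$ expresses $\Tr w^j$ as a combination of the entries of $\mathbf Tw$ with bounded coefficients. The claim follows.

Let $s^*$ minimize $|\mathbf Tt^k-\mathbf{TU}s|_2$. By the normal equations, Cramer's rule, and Lemma~\ref{lem:facts}(ii), its entries are radical after refinement. The vector $u=t^k-\mathbf Us^*$ is nonzero, and $\mathbf Tu$ is orthogonal to the range of $\mathbf{TU}$. By Lemma~\ref{lem:facts}(iii), we may choose a positive radical function $\rho$ comparable to $\|u\|$. Then $u_{k+1}=u/\rho$ is radical after refinement, and $c\le\|u_{k+1}\|\le C$.

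For $w=\mathbf Us+s'u_{k+1}$, orthogonality gives
\[
C\|w\|\ge|\mathbf Tw|_2\ge|\mathbf{TU}s|_2\ge c|s|_2 .
\]
It follows that $c|s'|\le\|w\|+\|\mathbf Us\|\le C\|w\|$. Thus \eqref{eq:basis} holds for $u_1,\dots,u_{k+1}$.
\end{proof}

Call a radical vector $w$ \emph{isolated} if $|w(1)|\le C$ and $|w(i)-w(1)|\ge1/2$ for all $i\ne1$. The other components need not be bounded. The component $w(1)$ is always real.

\begin{lemma}\label{lem:isolated}
After refinement, $f=w(1)-\tilde w(1)$ for two isolated radical vectors $w$ and $\tilde w$.
\end{lemma}

\begin{proof}
By \eqref{eq:basis}, the coordinates of $e$ in the basis $u_1,\dots,u_d$ are bounded. Round them to a fine fixed grid, and refine according to the finitely many outcomes. This gives a radical vector $v$ with $\|v-e\|\le1/4$. Hence $v$ is isolated.

Consider $w=t+\kappa v$ for $\kappa\in\{2,4,\dots,2d\}$. For fixed $i\ne1$, the $d$ resulting values of $w(i)-w(1)$ are at mutual distance at least $1$. At most one of them has modulus less than $1/2$. There are only $d-1$ indices $i\ne1$, so some $\kappa$ makes $w$ isolated. Refine according to $\kappa$, and put $\tilde w=\kappa v$.
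\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radical}]
We first expand $w(1)$ for one isolated radical vector $w$.

\emph{Separating the radicals.} The monic polynomial $X(z)=\prod_i(z-w(i))$ has radical coefficients, because they are polynomials in the traces $\Tr w^j$. Write it as a polynomial in $z$ and $\lambda_1,\dots,\lambda_r$ with regular coefficients, monic of degree $d$ in $z$. Let $\mathcal G$ be the group of $r$-tuples of $m$th roots of unity. For $\omega\in\mathcal G$, let $X_\omega$ be the result of substituting $\omega_i\lambda_i$ for $\lambda_i$. For $\alpha\in\{0,\dots,m-1\}^r$, define
\[
\Delta=\prod_{\omega\in\mathcal G}X_\omega,\qquad
H_\alpha=\frac1{|\mathcal G|}\sum_{\omega\in\mathcal G}\omega^{-\alpha}\frac{X_\omega'}{X_\omega},
\]
where the prime denotes $\partial/\partial z$. By orthogonality of characters, $\sum_\alpha H_\alpha=X'/X$.

Regard the $\lambda_i$ as indeterminates. The substitution by $\omega$ leaves $\Delta$ unchanged and multiplies the polynomial $\Delta H_\alpha$ by $\omega^\alpha$. Consequently
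\[
H_\alpha=\lambda^\alpha U_\alpha/\Delta,
\]
where $U_\alpha$ and $\Delta$ involve the $\lambda_i$ only through $\lambda_i^m=h_i$. Choose a real polynomial $Z(y)$, without zeros on $S$, that clears the denominators of the regular coefficients. Then $Z\Delta$ and $ZU_\alpha$ agree on $S$ with complex polynomials in $(z,y)$.

\emph{Choosing a contour.} Since $w(1)$ is bounded, we can refine so that $|w(1)-b|\le1/20$ for a real constant $b$. At each $y$, the monic polynomial $\Delta$ has at most $d|\mathcal G|$ roots. Among $d|\mathcal G|+1$ equally spaced radii $\rho\in[1/10,3/10]$, one therefore gives a circle $|z-b|=\rho$ at distance at least $c$ from all these roots. Refine so that $\rho$ is constant. For $z$ and $z'$ on this circle,
\begin{equation}\label{eq:circle}
|H_\alpha(z)|\le C,\qquad 0<|\Delta(z)|\le C|\Delta(z')| .
\end{equation}
The first bound holds because $X'_\omega/X_\omega$ is the sum of $1/(z-\xi)$ over the roots $\xi$ of $X_\omega$. The second holds because $|z-\xi|/|z'-\xi|\le1+1/c$ for each root $\xi$ of $\Delta$.

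\emph{Quadrature.} Put $z_l=b+\rho e^{2\pi\mathrm il/L}$ and $\zeta_i=(w(i)-b)/\rho$. Then $|\zeta_1|\le1/2$. For $i\ne1$, we have $|\zeta_i|\ge3/2$ and $|w(i)|\le C|\zeta_i|$. For $L\ge2$,
\[
\frac1L\sum_{l\in[L]}\frac{z_l-b}{z_l-w(i)}=\frac1{1-\zeta_i^L},\qquad \sum_{l\in[L]}(z_l-b)=0 .
\]
Writing $z_l=w(i)+(z_l-w(i))$ and summing over $i$, we obtain
\[
\sum_{l\in[L]}\frac{z_l(z_l-b)}{L}\,\frac{X'(z_l)}{X(z_l)}=\sum_i\frac{w(i)}{1-\zeta_i^L}=w(1)+O\big((2/3)^L\big).
\]
Taking real parts gives
\[
w(1)=\sum_\alpha\sum_{l\in[L]}(h^\alpha)^{1/m}\operatorname{Re}\bigg[\frac{z_l(z_l-b)}{L}\,\frac{ZU_\alpha(z_l)}{Z\Delta(z_l)}\bigg]+O\big((2/3)^L\big).
\]
Each real part is a quotient of real polynomials in $y$, of degree bounded independently of $L$, with denominator $|Z\Delta(z_l)|^2$. This denominator is nonnegative on $\R^n$. By \eqref{eq:circle}, it is comparable on $S$ to $|Z\Delta(b+\rho)|^2$, which is positive on $S$ and does not depend on $L$. Also by \eqref{eq:circle}, every summand is bounded by $C$ on $S$.

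Finally, apply this expansion to the two vectors of Lemma~\ref{lem:isolated} and subtract. Let the $g_j$ be the monomials $h^\alpha$ of both expansions. Let $B_l$ be the product of their $l$th denominators, and let $B$ be the product of their two polynomials $|Z\Delta(b+\rho)|^2$. Writing each summand over $B_l$ defines $A_{j,l}$ and gives \eqref{eq:rad1} and \eqref{eq:rad2}. There are finitely many pieces, so $m$ and $C_0$ can be chosen to serve all of them.
\end{proof}

\end{document}
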